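# EXPONENTIAL RATES FOR SELECTING THE BEST POPULATION ON AN UNKNOWN SCALE

Claude

*Autonomous unpublished manuscript*

The best of $k$ populations from a location family is to be selected after all observations have undergone an unknown increasing transformation. It is shown that a single rank rule attains exactly the exponential error rate of the optimal rule that knows both the transformation and the set of parameters, as long as the gap between the two best populations does not exceed a critical value. The critical gap is $2\sqrt3$ in the normal model, $2\pi$ in the proportional odds model and $\ln 3$ in the proportional hazards model. No rule, whether based on ranks or not, is adaptive on a larger range of gaps, or when the two smallest sample sizes are asymptotically different. For general pairs of distributions the optimal rate of rank rules is determined, and a condition with a best possible constant is given under which ranking costs nothing.

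## 1. INTRODUCTION

Since the work of Chernoff [2] the error probabilities in finite decision problems have been compared through their exponential rates. Liese and Miescke [10] found the optimal rate for selecting the best of $k$ populations when the $k$ distributions are known and only their assignment to the populations is not. Following Rukhin [15], they called a rule adaptive if it reaches this rate without knowing the distributions. For a given one-parameter exponential family they proved that such a rule exists iff the two smallest sample sizes are asymptotically equal. Their rule compares sample means of the generating statistic, so it needs the scale on which the data follow the model.

In this paper that scale is unknown. The observations from population $i$ have the form $g(\theta_i+e)$, where $e$ has a given distribution and $g$ is an arbitrary increasing homeomorphism of the line. Normal, logistic and extreme value errors give the normal transformation model, the proportional odds model and the proportional hazards model. The nuisance parameter now has infinite dimension, and the natural rules are based on ranks.

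Selection by ranks was studied by Lehmann [9] and Puri and Puri [14]. The efficiency results there, like those of Chernoff and Savage [3], concern populations that approach each other as the samples grow. For fixed populations, large deviations of rank statistics were obtained by Woodworth [18] and by Groeneboom, Oosterhoff and Ruymgaart [5], and Hájek [6] proved that ranks attain the best Bahadur slope. That slope is an error rate under the hypothesis of equal populations, where the transformation plays no part. In selection both errors occur at unequal populations, and each may be favored by a different transformation. The related Chernoff and Hodges–Lehmann indices of linear rank tests are evaluated in Nikitin [13] for alternatives close to the hypothesis. We know of no earlier result that identifies the fixed gaps at which ranks attain the parametric selection rate.

One might expect a loss that is small for close populations but always positive. We prove that the loss is exactly zero on a whole interval of gaps, and we find this interval in each of the three models. It ends at $2\sqrt3$ standard deviations, at the log odds ratio $2\pi$, and at the hazard ratio $3$.

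Section 2 gives the optimal rate of rank rules for two general populations, together with a sufficient condition for the absence of loss. The three critical gaps are found in Section 3. Section 4 contains the main result, Theorem 4, which characterizes the existence of adaptive rules for $k$ populations and exhibits one. In Section 5 the normal scores, Wilcoxon and log-rank statistics are shown to be adaptive on shorter intervals. The proofs rest on three transport-entropy inequalities, which are established in the Appendix.

## 2. CLASSIFICATION BY RANKS

Let $P,Q$ be equivalent distributions on the line without atoms. We observe two independent samples of size $m$ and have to decide between $P^m\times Q^m$ and $Q^m\times P^m$. Put
$$H=\int\sqrt{dP\,dQ},\qquad B=-2\ln H,\qquad dM=H^{-1}\sqrt{dP\,dQ}.$$
By Chernoff's theorem the smallest sum of the two error probabilities is $\exp\{-mB+o(m)\}$.

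Let $\varepsilon_r=1$ if the $r$th smallest of the $2m$ observations belongs to the first sample, and $\varepsilon_r=-1$ otherwise. A *rank rule* is a possibly randomized rule depending only on $\varepsilon=(\varepsilon_1,\dots,\varepsilon_{2m})$.

We use the same letter for a distribution and its distribution function. The map $x\mapsto M(x)$ almost surely preserves the order of the observations. After applying it, $P$ and $Q$ have densities
$$He^{\varphi(u)}\quad\text{and}\quad He^{-\varphi(u)},\qquad 0<u<1,\tag{1}$$
where $\varphi(M(x))=\frac12\ln\frac{dP}{dQ}(x)$. We work on this scale. Integrals without a specified measure are taken over $(0,1)$ with respect to Lebesgue measure $\lambda$.

**Assumption 1.** For some $\kappa>1$ we have $\int e^{\kappa|\varphi|}<\infty$.

Write $K(R,P)$ for the Kullback–Leibler divergence. Let $\mathcal T$ be the set of quantile functions $T$ of distributions $R$ on $(0,1)$ with $K(R,\lambda)<\infty$. These functions are strictly increasing. Differentiating $R(T(u))=u$ almost everywhere gives
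$$K(T):=K(R,\lambda)=-\int\ln T'.$$
Let $\mathcal W$ be the set of measurable $w:(0,1)\to[-1,1]$ with $\int w=0$. The function $I(z)=\frac{1+z}2\ln(1+z)+\frac{1-z}2\ln(1-z)$ satisfies
$$I(z)\ge z^2/2,\qquad zy\le I(z)+\ln\cosh y\qquad(|z|\le1,\ y\in\mathbb R).\tag{2}$$
Set
$$J(w,T)=\int I(w)+K(T)-\int w\,\varphi(T).\tag{3}$$

To $(w,T)\in\mathcal W\times\mathcal T$ we attach the images $R_1,R_2$ under $T$ of the densities $1+w$ and $1-w$. Then $T$ is the quantile function of $R=(R_1+R_2)/2$, and
$$K(R_1,\lambda)+K(R_2,\lambda)=K(R_1,R)+K(R_2,R)+2K(R,\lambda)=2\int I(w)+2K(T).$$
By the entropy inequality and Assumption 1, $\varphi$ is integrable under any distribution with finite divergence from $\lambda$, $P$ or $Q$. Hence (1) yields
$$K(R_1,P)+K(R_2,Q)=B+2J(w,T).\tag{4}$$
Every pair for which the left side is finite arises in this way, with $w=\frac{dR_1}{dR}(T)-1$.

**Theorem 1.** Under Assumption 1 the smallest sum of the error probabilities of a rank rule is $\exp\{-mB_{\rm rk}+o(m)\}$, where
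$$B_{\rm rk}=B+2\inf_{w\in\mathcal W,\ T,\tilde T\in\mathcal T}\max\{J(w,T),\,J(-w,\tilde T)\}.\tag{5}$$

*Proof.* Let $(R_1,R_2)$ belong to $(w,T)$ and $(\tilde R_1,\tilde R_2)$ to $(-w,\tilde T)$. The vector $\varepsilon$ has the same law under $R_1^m\times R_2^m$ as under $\tilde R_2^m\times\tilde R_1^m$. Under this law a rank rule takes one of the two decisions with probability at least $1/2$. Lemma 2 in the Appendix and (4) show that its rate is at most $B+2\max\{J(w,T),J(-w,\tilde T)\}$.

For the converse we use Sanov's theorem, as in [5]. Equip $\mathcal W$ with the metric $d(w,\tilde w)=\sup_u|\int_0^u(w-\tilde w)|$. For $c\ge0$ let $\mathcal K_c$ be the weakly compact set of pairs with $K(R_1,P)+K(R_2,Q)\le c$, and let $\mathcal A_c$ be the set of the corresponding functions $w$. For all $x$,
$$\int_0^{(R_1(x)+R_2(x))/2}w=\frac{R_1(x)-R_2(x)}2 .\tag{6}$$
The two empirical distribution functions also satisfy (6), with $w_m(u)=\varepsilon_{\lceil 2mu\rceil}$.

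Suppose a pair satisfying (6) is uniformly within $\eta$ of a pair in $\mathcal K_c$. The latter is continuous and $|w|\le1$, so the two functions $w$ have distance at most $2\eta$. Moreover, weak convergence to a continuous distribution function is uniform. It follows that $\mathcal A_c$ is compact, and that the uniform $\eta$-neighborhood of $\mathcal K_c$ contains a weakly open neighborhood of $\mathcal K_c$. Sanov's upper bound gives
$$\limsup_{m\to\infty}\frac1m\ln\,(P^m\times Q^m)\big(d(w_m,\mathcal A_c)>2\eta\big)\le-c.\tag{7}$$

If $c$ is smaller than the right side of (5), then $\mathcal A_c$ and $-\mathcal A_c$ are disjoint. Choose $\eta>0$ so that their distance exceeds $4\eta$, and decide for $P^m\times Q^m$ iff $d(w_m,\mathcal A_c)\le2\eta$. Exchanging the samples changes the sign of $w_m$. Thus both error probabilities are bounded by the probability in (7). □

Taking $w=0$ and $T=\tilde T=\mathrm{id}$ shows that $B_{\rm rk}\le B$. By (2) and $\int w=0$, equality holds if for all $T,\tilde T\in\mathcal T$ there is a constant $c$ with
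$$\frac{K(T)+K(\tilde T)}2\ \ge\ \int\ln\cosh\Big(\frac{\varphi(T)-\varphi(\tilde T)}2+c\Big),\tag{8}$$
because then $J(w,T)+J(-w,\tilde T)\ge0$. Write $\operatorname{logit}u=\ln\frac u{1-u}$.

**Theorem 2.** Suppose that, on the original scale, $\ell=\ln\frac{dP}{dQ}$ satisfies
$$|\ell(x)-\ell(y)|\le|\operatorname{logit}M(x)-\operatorname{logit}M(y)|\tag{9}$$
whenever $M(x),M(y)\in(0,1)$. Then $B_{\rm rk}=B$.

*Proof.* We have $|\varphi(u)-\varphi(v)|\le\frac12|\operatorname{logit}u-\operatorname{logit}v|$. So Assumption 1 holds for $1<\kappa<2$, and Lemma 3 in the Appendix gives (8) with $c=0$. □

**Remark.** Condition (9) covers all sufficiently small shifts $\delta$ of any density $f$ with $-C\le(\ln f)''\le0$. Indeed, $|\ell'|\le C\delta$. The density $M'$ is log-concave, so $M'\circ M^{-1}$ is concave and at least $u(1-u)\max M'$. Hence $(\operatorname{logit}M)'\ge\max M'$, which stays away from zero as $\delta\to0$.

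The next lemma detects a loss. Let $\Pi$ be the projection in $L^2(0,1)$ onto the orthogonal complement of $1$ and $\varphi$.

**Lemma 1.** Let $\varphi$ be smooth, and suppose that a smooth $\psi$ with compact support in $(0,1)$ satisfies
$$\|\Pi(\varphi'\psi)\|_2^2>\|\psi'\|_2^2.\tag{10}$$
Then $J(w,T)<0$ and $J(-w,\tilde T)<0$ for some $w\in\mathcal W$ and some increasing diffeomorphisms $T,\tilde T$ of $(0,1)$ that equal the identity near $0$ and $1$.

*Proof.* For bounded $v$ with $\int v=\int v\varphi=0$ we have, as $h\to0$,
$$J(hv,\mathrm{id}+h\psi)=h^2\Big(\tfrac12\|v\|_2^2+\tfrac12\|\psi'\|_2^2-\int v\varphi'\psi\Big)+O(|h|^3).$$
Such $v$ are dense in the range of $\Pi$. By (10) the bracket is negative if $v$ is close to $\Pi(\varphi'\psi)$. Now use $h$ and $-h$ for a small $h>0$. □

## 3. CRITICAL GAPS IN TRANSFORMATION MODELS

From now on $F$ is one of the three distribution functions in the table below, and $f$ is its density. Let $P=F(\cdot-\delta)$ and $Q=F$, where $\delta>0$. In each case
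$$\varphi(u)=t(\delta)\,a(u)+\text{const},\tag{11}$$
with an increasing function $a$ that does not depend on $\delta$. The last two columns define $\Delta_*$ and $t_*=t(\Delta_*)$.

| model | $F(x)$ | $a(u)$ | $t(\delta)$ | $B(\delta)$ | $\Delta_*$ | $t_*$ |
|---|---|---|---|---|---|---|
| normal | $\Phi(x)$ | $\Phi^{-1}(u)$ | $\delta/2$ | $\delta^2/4$ | $2\sqrt3$ | $\sqrt3$ |
| proportional odds | $(1+e^{-x})^{-1}$ | $2u-1$ | $\delta/2$ | $2\ln\frac{\sinh(\delta/2)}{\delta/2}$ | $2\pi$ | $\pi$ |
| proportional hazards | $1-\exp(-e^x)$ | $-\ln(1-u)$ | $\tanh(\delta/2)$ | $2\ln\cosh(\delta/2)$ | $\ln3$ | $1/2$ |

The first row is immediate. For the second, center the populations at $\pm t$. The geometric mean of their densities is $\frac12(\cosh x+\cosh t)^{-1}$, with integral $t/\sinh t$, and $\frac12\ell'(x)=\sinh t/(\cosh x+\cosh t)=2tM'(x)$. For the third, the variable $e^x$ is exponential under $P$, $Q$ and $M$, with rates $e^{-\delta}$, $1$ and $(1+e^{-\delta})/2$. Assumption 1 holds in all cases.

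**Theorem 3.** In each of the three models, $B_{\rm rk}(\delta)=B(\delta)$ iff $\delta\le\Delta_*$. For $\delta>\Delta_*$ the hypothesis of Lemma 1 is satisfied.

*Proof.* First let $t=t_*$. We claim that
$$\max\{J(w,T),J(-w,\tilde T)\}\ge0\quad\text{for all }w,T,\tilde T.\tag{12}$$
For proportional hazards $\varphi'(u)=\frac1{2(1-u)}\le\frac12\operatorname{logit}'u$, so (8) follows from Lemma 3. For proportional odds (8) is Lemma 4. For the normal model (12) is Lemma 6. Since $J$ is affine in $t$ and non-negative at $t=0$, inequality (12) extends to $0\le t\le t_*$. Theorem 1 gives $B_{\rm rk}=B$ for $\delta\le\Delta_*$.

Now let $t>t_*$. We verify (10) in each model.

In the normal model put $x=\Phi^{-1}(u)$ and $\psi(u)=\Phi'(x)\chi(x)$. Then $\varphi'\psi=t\chi$ and $\psi'=\chi'-x\chi$. For $\chi=x^2-1$ the two sides of (10) are $2t^2$ and $6$. The strict inequality survives a smooth cutoff of $\chi$ far from the origin.

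For proportional odds, $\psi=1-\cos2\pi u$ gives the values $2t^2$ and $2\pi^2$. This function can be approximated in the Sobolev space $H_0^1(0,1)$ by smooth functions of compact support.

For proportional hazards put $x=-\ln(1-u)$ and $\psi(u)=e^{-x/2}N^{-1/2}\chi(x/N)$, where $\chi$ is smooth, supported in $(1,2)$, and $\int\chi^2dx=1$. Then
$$\|\varphi'\psi\|_2^2=t^2,\qquad\|\psi'\|_2^2=\tfrac14+N^{-2}\int\chi'^2dx.$$
The inner products of $\varphi'\psi$ with $1$ and $\varphi$ tend to zero as $N\to\infty$. Hence (10) holds for large $N$. □

**Remark.** For proportional hazards, (9) holds with the factor $2t$ on its right side. Theorem 2 therefore becomes false if that side is multiplied by any constant larger than one.

## 4. ADAPTIVE SELECTION OF THE BEST POPULATION

Let $k\ge2$. We observe
$$X_{ij}=g(\theta_i+e_{ij}),\qquad j=1,\dots,n_i,\quad i=1,\dots,k,$$
where the $e_{ij}$ are independent with distribution $F$, and $g$ is an increasing homeomorphism of $\mathbb R$. Put $n=\sum n_i$ and assume $n_i/n\to\gamma_i>0$. Let $\gamma'\le\gamma''$ be the two smallest $\gamma_i$.

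The gap $\delta(\theta)$ is the difference between the largest and the second largest $\theta_i$, and is assumed positive. For a selection rule $q_n$, let $\operatorname{err}(g,\theta,q_n)$ be the probability that it misses the population with the largest $\theta_i$.

Suppose first that $g$ and the unordered values $\theta_i$ are known. Theorems 1 and 2 of [10] give the optimal rate of the maximum error probability. It is the minimum, over pairs of assignments with different best populations, of $\sup_{0<s<1}\lim_n(-n^{-1}\ln H_s)$, where $H_s$ is the Hellinger integral of order $s$ of the two joint laws. Put
$$C_s(\delta)=-\ln\int f(x-\delta)^sf(x)^{1-s}\,dx .$$
As $f$ is log-concave, $C_s$ is convex in $\delta$. It is minimal at zero, and hence nondecreasing for $\delta\ge0$. Two assignments with different best populations differ by at least $\delta(\theta)$ at each of these two populations, in opposite directions. So the minimum is attained by exchanging the two largest parameters between the two smallest samples, and the optimal rate is $\rho(\delta(\theta))$, where
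$$\rho(\delta)=\sup_{0<s<1}\big[\gamma'C_s(\delta)+\gamma''C_{1-s}(\delta)\big]\ \ge\ \frac{\gamma'+\gamma''}2B(\delta).\tag{13}$$
For $\gamma'=\gamma''$, concavity and symmetry in $s$ give $\rho(\delta)=\gamma'B(\delta)$.

**Definition 1.** Let $0<\Delta\le\infty$. A sequence of selection rules $q_n$ is *adaptive up to* $\Delta$ if
$$\limsup_{n\to\infty}\frac1n\ln\operatorname{err}(g,\theta,q_n)\le-\rho(\delta(\theta))$$
for every $g$ and every $\theta$ with $0<\delta(\theta)\le\Delta$.

The rules in this definition may be arbitrary randomized functions of the observations.

We now construct a rank rule. Put $m=\min n_i$, let $U_{(1)}<\dots<U_{(2m)}$ be uniform order statistics, and set
$$L_t(\varepsilon)=\mathsf E\exp\Big\{t\sum_{r=1}^{2m}\varepsilon_r\,a(U_{(r)})\Big\}.$$
For $i\ne j$ form $\varepsilon$ from the first $m$ observations of populations $i$ and $j$, the sign $+1$ marking population $i$. Say that $i$ *beats* $j$ if
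$$L_{t_*}(\varepsilon)>L_{t_*}(-\varepsilon).$$
The rule $q_n^*$ selects the population that beats all others, and selects at random if there is none. Thus it compares rank likelihoods at the critical gap, whatever the true gap may be.

**Theorem 4.** In each of the three models and for every $k\ge2$, a sequence of selection rules adaptive up to $\Delta$ exists iff
$$\gamma'=\gamma''\quad\text{and}\quad\Delta\le\Delta_*.$$
In this case $q_n^*$ is adaptive up to $\Delta$.

*Proof. Sufficiency.* Let $\pi_m(\delta)$ be the probability that $i$ does not beat $j$ when $\theta_i-\theta_j=\delta$. It does not depend on $g$. Raising the observations of population $i$ does not lower their ranks. Since $a$ is increasing, $L_{t_*}(\varepsilon)$ does not decrease and $L_{t_*}(-\varepsilon)$ does not increase. Hence $\pi_m$ is nonincreasing, and
$$\operatorname{err}(g,\theta,q_n^*)\le(k-1)\,\pi_m(\delta(\theta)).\tag{14}$$

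By (1), (11) and $\sum\varepsilon_r=0$, the probability of $\varepsilon$ at gap $\delta$ is
$$p_\delta(\varepsilon)=\binom{2m}m^{-1}e^{-mB(\delta)}L_{t(\delta)}(\varepsilon).\tag{15}$$
This is Hoeffding's formula [8] with reference distribution $M$. Let $E=\{\varepsilon:L_{t_*}(\varepsilon)\le L_{t_*}(-\varepsilon)\}$. Then
$$\pi_m(\Delta_*)=\sum_{\varepsilon\in E}p_{\Delta_*}(\varepsilon)\le\sum_\varepsilon\min\{p_{\Delta_*}(\varepsilon),p_{\Delta_*}(-\varepsilon)\}.$$
The right side is the smallest error sum of a rank rule. By Theorems 1 and 3 it equals $\exp\{-mB(\Delta_*)+o(m)\}$. If $\mathsf E_0$ denotes the uniform average over $\varepsilon$, then (15) gives $\mathsf E_0[1_EL_{t_*}]\le e^{o(m)}$.

For $t=t(\delta)\le t_*$, Jensen's inequality applied to $\varepsilon$ and the $U_{(r)}$ jointly yields
$$\pi_m(\delta)=e^{-mB(\delta)}\mathsf E_0[1_EL_t]\le e^{-mB(\delta)}\big(\mathsf E_0[1_EL_{t_*}]\big)^{t/t_*}\le e^{-mB(\delta)+o(m)}.$$
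Since $m/n\to\gamma'$, inequality (14) proves adaptivity when $\gamma'=\gamma''$.

*Necessity.* Number the populations so that $\gamma_1=\gamma'$ and $\gamma_2=\gamma''$. We shall find two parameter points with the same gap $\delta\le\Delta$, having best populations 1 and 2 respectively, and distributions $R_1,\dots,R_k$ such that
$$\sum\gamma_iK(R_i,P_i)<\rho(\delta),\qquad\sum\gamma_iK(R_i,\tilde P_i)<\rho(\delta).\tag{16}$$
Here $P_i$ and $\tilde P_i$ are the population distributions at the two points. This suffices. Under $\prod R_i^{n_i}$ any rule selects population 1 with probability at least $1/2$, or fails to select it with probability at least $1/2$. One of these cases occurs for infinitely many $n$, and Lemma 2 then contradicts adaptivity.

Suppose $\gamma'<\gamma''$, and put $\beta=\gamma'/(\gamma'+\gamma'')<1/2$. We adapt the small gap argument of [10, Theorem 7]. Take $g=\mathrm{id}$ and
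$$\theta=((1-\beta)\delta,\,-\beta\delta,\,-\delta,\dots,-\delta),\qquad\tilde\theta=(-(1-\beta)\delta,\,\beta\delta,\,-\delta,\dots,-\delta).$$
Let $R_1=R_2=F$, and $R_i=P_i$ for $i\ge3$. If $\mathcal I$ is the Fisher information of $f$, both sums in (16) are
$$\tfrac12(\gamma'+\gamma'')\beta(1-\beta)\mathcal I\delta^2+o(\delta^2).$$
By (13), $\rho(\delta)\ge\frac18(\gamma'+\gamma'')\mathcal I\delta^2+o(\delta^2)$. So (16) holds for small $\delta$.

Finally suppose $\gamma'=\gamma''$ and $\Delta>\Delta_*$. Fix a finite $\delta\in(\Delta_*,\Delta]$, and take $w,T,\tilde T$ from Theorem 3 and Lemma 1. Put $\tau=M^{-1}\circ T\circ M$ and $\tilde\tau=M^{-1}\circ\tilde T\circ M$. Consider the points
$$g=\tau^{-1},\quad\theta=(\delta,0,-N,\dots,-N)\qquad\text{and}\qquad\tilde g=\tilde\tau^{-1},\quad\tilde\theta=(0,\delta,-N,\dots,-N).$$
Let $R_1,R_2$ be the images under $M^{-1}$ of the densities $1+w$ and $1-w$. By (4), the first two populations contribute
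$$\gamma'\big(B+2J(w,T)\big)\quad\text{and}\quad\gamma'\big(B+2J(-w,\tilde T)\big)$$
to the two sums in (16). Both numbers are smaller than $\rho(\delta)=\gamma'B$.

For $i\ge3$ take $R_i=F(\cdot+N)$. Then
$$K(R_i,P_i)=\int f(x+N)\ln\frac{f(x+N)}{f(\tau(x)+N)\,\tau'(x)}\,dx.$$
The integrand vanishes outside a fixed compact interval. For each of the three densities it tends to zero uniformly on that interval as $N\to\infty$. The same is true with $\tilde\tau$, so (16) holds for large $N$. □

**Remark.** For $k=2$ and equal sample sizes the last argument applies to each single gap $\delta>\Delta_*$, even if that gap is known. For $k\ge3$ it uses distant inferior populations, and we do not claim a loss at every individual configuration with $\delta(\theta)>\Delta_*$.

**Example.** Consider uncensored lifetimes with proportional hazards and unknown baseline. Let $x_r,y_r$ be the numbers at risk in samples $i$ and $j$ just before the $r$th of their pooled failures. The $a(U_{(r)})$ are exponential order statistics. Their independent spacings give, as in Savage [16],
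$$L_{1/2}(\varepsilon)=\prod_{r=1}^{2m}\frac{2(x_r+y_r)}{x_r+3y_r}.$$
Thus $i$ beats $j$ iff
$$\prod_{r=1}^{2m}\frac{3x_r+y_r}{x_r+3y_r}>1 .$$
Suppose all samples have size $m$, and the hazard ratio of the second best population to the best is $h\in(1,3]$. Then the error probability of this rule is at most $\big(4h/(1+h)^2\big)^{m+o(m)}$. Knowing all $k$ survival functions up to their assignment would not improve the rate.

## 5. SELECTION BY LINEAR RANK STATISTICS

Let $q_n^\circ$ be defined like $q_n^*$, except that $i$ beats $j$ if $\sum_r\varepsilon_r\,\mathsf Ea(U_{(r)})>0$. In the three models this sum is the normal scores statistic, the Wilcoxon statistic and the log-rank statistic.

**Proposition 1.** Let $\gamma'=\gamma''$. Then $q_n^\circ$ is adaptive up to $2$ in the normal model, up to $\pi\sqrt2$ for proportional odds, and up to $\ln\frac{9+4\sqrt2}7$ for proportional hazards. The last range includes all hazard ratios up to $2$.

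*Proof.* The three bounds correspond to $t_\circ=1$, $\pi/\sqrt2$ and $1/(2\sqrt2)$. We claim that for $t\le t_\circ$ and $T\in\mathcal T$ there is a constant $c$ with
$$K(T)\ge\int\ln\cosh\big(t\,(a(T)-a)+c\big).$$
In the normal model this follows from Talagrand's inequality $K(T)\ge\frac12\int(a(T)-a)^2$, see [17]. In the other two models use (8) at $t_*$ with $\tilde T=\mathrm{id}$, together with $\cosh^2(y/2)\ge\cosh(y/\sqrt2)$.

By (2) we obtain $J(w,T)\ge-t\int wa$. For $0\le b<B$, equation (4) then shows that $\int wa\ge(B-b)/(2t)>0$ on $\mathcal A_b$. The functional $w\mapsto\int wa$ is uniformly continuous on $\mathcal W$, as is seen by approximating $a$ in $L^1$ by step functions. Also, the step functions with values $\mathsf Ea(U_{(r)})$ converge to $a$ in $L^2$ [7, Section V.1.4].

Therefore the statistic is positive whenever $d(w_m,\mathcal A_b)\le2\eta$, provided $\eta$ is small and $m$ is large. By (7) the pairwise error has rate at least $b$, for every $b<B$. The monotonicity argument leading to (14) applies unchanged. □

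We do not claim that the ranges in Proposition 1 are the largest possible for $q_n^\circ$.

## APPENDIX

We begin with a standard change of measure.

**Lemma 2.** Let $n_i/n\to\gamma_i>0$, and let $c=\sum\gamma_iK(R_i,P_i)$ be finite. If $0\le\chi_n\le1$ and $\int\chi_n\,d\prod R_i^{n_i}\ge1/2$ along a subsequence, then along it $\int\chi_n\,d\prod P_i^{n_i}\ge e^{-nc+o(n)}$.

*Proof.* Fix $\eta>0$. By the law of large numbers, the density of $\prod R_i^{n_i}$ with respect to $\prod P_i^{n_i}$ is at most $e^{n(c+\eta)}$ on a set whose probability under the former law tends to one. Restricting to this set gives the lower bound $e^{-n(c+\eta)}(1/2-o(1))$. □

The remaining lemmas bound a transport cost between two distributions by the sum of their divergences from a third. Inequalities of this form go back to Maurey [11] and Talagrand [17]. The sharp Gaussian one with quadratic cost is due to Fathi [4]. A $\ln\cosh$ cost for the exponential law, with one divergence, appears in Barthe and Kolesnikov [1]. Expressing entropy through monotone maps is a device from [12] and [17]. What is needed here are the exact constants for the $\ln\cosh$ cost and, in the Gaussian case, a version that reaches the second Hermite eigenvalue.

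Two facts about a nondecreasing function $S$ on $(0,1)$ will be used. First, for Borel $\chi\ge0$,
$$\int\chi(S)\,S'\le\int_{\mathbb R}\chi(z)\,dz.\tag{17}$$
This holds for indicators of intervals, and hence in general. Second, suppose some $T\in\mathcal T$ is a Lipschitz function of $S$. Then preimages of null sets under $S$ are null, because the same is true of $T$. Consequently the chain rule holds almost everywhere for every Lipschitz function of $S$.

**Lemma 3.** For $T,\tilde T\in\mathcal T$,
$$\frac{K(T)+K(\tilde T)}2\ge\int\ln\cosh\frac{\operatorname{logit}T-\operatorname{logit}\tilde T}4 .$$

*Proof.* Write $T=\sin^2\alpha$ and $\tilde T=\sin^2\beta$, where $\alpha,\beta$ are increasing with values in $(0,\pi/2)$. The hyperbolic cosine in the statement equals $\sin(\alpha+\beta)/\sqrt{\sin2\alpha\sin2\beta}$. Its product with $\sqrt{T'\tilde T'}$ is
$$\sin(\alpha+\beta)\sqrt{\alpha'\beta'}\le\tfrac12\sin(\alpha+\beta)\,(\alpha+\beta)'.$$
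By (17) this product has integral at most $\frac12\int_0^\pi\sin z\,dz=1$. By Jensen's inequality its logarithm has integral at most zero. □

**Lemma 4.** For $T,\tilde T\in\mathcal T$ there is a constant $c$ with
$$\frac{K(T)+K(\tilde T)}2\ge\int\ln\cosh\big(\pi(T-\tilde T)+c\big).$$

*Proof.* Put $S=(T+\tilde T)/2$. Then $(T-\tilde T)/2=D(S)$, where $D$ is 1-Lipschitz on the range of $S$ and $|D(z)|\le\min(z,1-z)$. Extend $D$ to a 1-Lipschitz function on $[0,1]$ with $D(0)=D(1)=0$. Almost everywhere,
$$\sqrt{T'\tilde T'}=S'\sqrt{1-D'(S)^2}.$$

Choose $c$ so that $Z=\sinh(\pi D+c/2)$ has integral zero. We have
$$\cosh(2\pi D+c)=1+2Z^2,\qquad Z'^2=\pi^2(1+Z^2)D'^2.$$
Using (17) and $\sqrt{1-y^2}\le1-y^2/2$, we get
$$\int\sqrt{T'\tilde T'}\cosh\big(\pi(T-\tilde T)+c\big)\le\int(1+2Z^2)\Big(1-\frac{D'^2}2\Big)\le1+2\int Z^2-\frac1{2\pi^2}\int Z'^2 .$$
Since $Z(0)=Z(1)$ and $\int Z=0$, Wirtinger's inequality gives $\int Z'^2\ge4\pi^2\int Z^2$. The right side is thus at most one, and Jensen's inequality completes the proof. □

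In the normal model it is not enough to average $J(w,T)$ and $J(-w,\tilde T)$ with equal weights. The expansion in Lemma 1, carried out with $v$ close to a multiple of $\Phi^{-1}$, shows that their sum can be negative once $t>\sqrt2$. We shall use weights depending on $T$ and $\tilde T$. The following elementary inequality controls their effect.

Put $A(y)=(\cosh\sqrt3y)^{1/3}$ and $G(y)=\int_0^yA(z)\,dz$. For $b,q\in(-1,1)$ put
$$\Omega(b,q)=\Big(\frac{1+q}{1+b}\Big)^{(1+b)/2}\Big(\frac{1-q}{1-b}\Big)^{(1-b)/2}.$$

**Lemma 5.** Let $p=q+b/2$. For all $y$, with $A=A(y)$ and $G=G(y)$,
$$A^2\,\Omega(b,q)\le1+G^2-\tfrac12A^2p^2+\tfrac32bAp .$$

*Proof. Step 1.* We show that
$$G^2\ge A^2-1+\tfrac43(A-1)^2.\tag{18}$$
By symmetry assume $y>0$, and put $r=A-1$. The right side of (18) is $W=2r+\frac73r^2$. Both sides vanish at $r=0$, and
$$\Big(\frac{dG}{dr}\Big)^2=\frac3{1-A^{-6}},\qquad\Big(\frac{d\sqrt W}{dr}\Big)^2=\frac{1+\frac73W}{W}.$$
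The first expression is at least the second iff $1+\frac73W\ge A^6(1-\frac23W)$, that is,
$$1+\tfrac{14}3r+\tfrac{49}9r^2\ \ge\ (1+r)^6\big(1-\tfrac43r-\tfrac{14}9r^2\big).$$
On the right, the coefficients of $1,r,r^2$ are $1,\frac{14}3,\frac{49}9$, and all further coefficients are negative. This proves (18).

*Step 2.* Put $V=\frac32bp$ and
$$\Lambda=1-\Omega-\tfrac12p^2+V=1-\Omega-\tfrac12(q-b)^2+\tfrac98b^2 .$$
We show that
$$\Lambda\ge\tfrac3{16}V_+^2=\tfrac{27}{64}(bp)_+^2,\tag{19}$$
where $V_+=\max(V,0)$. Changing the signs of both $b$ and $q$ if necessary, we may assume $b\ge0$. Since $p\le3/2$, the right side of (19) is at most $b^2$. Note that
$$\ln\Omega=-\int_b^q\frac{z-b}{1-z^2}\,dz=\tfrac12\ln(1-q^2)+b\operatorname{artanh}q-I(b).$$

If $q\ge b$, use $1-z^2\le1-(z-b)^2$ in the integral. This gives $\Omega\le\sqrt{1-(q-b)^2}\le1-\frac12(q-b)^2$, so $\Lambda\ge\frac98b^2$.

If $0\le q<b$, then $\Omega\le e^{-(q-b)^2/2}\le1-\frac12(q-b)^2+\frac18b^4$, so $\Lambda\ge b^2$.

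If $q<0$, put $\omega=\sqrt{1-q^2}$. Then
$$\Omega\le\omega e^{bq}\le\omega\big(1+bq+\tfrac12b^2q^2\big),\qquad 1-\tfrac12q^2-\omega=\tfrac12(1-\omega)^2 .$$
Consequently
$$\Lambda\ge\tfrac12(1-\omega)^2+(1-\omega)bq-\tfrac12\omega b^2q^2+\tfrac58b^2\ge b^2\Big(\tfrac58-\tfrac12(1+\omega)q^2\Big).$$
As $(1+\omega)q^2=(1+\omega)^2(1-\omega)\le\frac{32}{27}$, we get $\Lambda\ge0$. This settles the case $p\le0$. If $p>0$, then $|q|<\frac12$ and $p<\frac12$, so $\Lambda\ge\frac38b^2\ge\frac{27}{64}b^2p^2$. Thus (19) holds in all cases.

*Step 3.* By (19) and (18),
$$\begin{aligned}A^2\big(\Omega+\tfrac12p^2\big)-AV&=A^2-A^2\Lambda+A(A-1)V\\&\le A^2-\tfrac3{16}(AV_+)^2+(A-1)AV_+\\&\le A^2+\tfrac43(A-1)^2\ \le\ 1+G^2 .\qquad\square\end{aligned}$$

**Lemma 6.** If $\varphi=\sqrt3\,\Phi^{-1}$, then $\max\{J(w,T),J(-w,\tilde T)\}\ge0$ for all $w\in\mathcal W$ and $T,\tilde T\in\mathcal T$.

*Proof. Step 1: regularization.* Put $x=\Phi^{-1}(T)$ and $y=\Phi^{-1}(\tilde T)$. Both are square integrable by the entropy inequality. We have
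$$K(T)=\int\Big(\tfrac12x^2+\tfrac12\ln2\pi-\ln x'\Big),$$
and likewise for $\tilde T$. Replace $(x,y)$ by $(x+\eta y,\,y+\eta x)$, where $0<\eta<1$. The derivatives do not decrease, the new quantile functions lie in $\mathcal T$, and each value of $J$ increases by at most $o(1)$ as $\eta\to0$. So it suffices to treat the new pair.

The ratios of its increments lie in $[\eta,1/\eta]$. Extending linearly, we may therefore assume that $y=\Psi(x)$ for an increasing bi-Lipschitz bijection $\Psi$ of $\mathbb R$.

*Step 2: choice of weights.* For $s\in[0,1]$ put $b=2s-1$. Let $X$ be the inverse of $s\,\mathrm{id}+(1-s)\Psi$, and let $Y=\Psi\circ X$. Thus $sX(z)+(1-s)Y(z)=z$. For $c\in\mathbb R$ define
$$D(z)=sX(z)-(1-s)Y(z)+\tfrac12bz+c,\qquad Z(z)=G(D(z)).$$
Let $\mathsf E$ denote expectation for a standard normal $z$. The function $D$ is $\frac32$-Lipschitz, and $G$ and $A$ grow at most exponentially. Hence $Z$ and $Z'$ are square integrable. Also $\mathsf EZ$ and $\mathsf EZ'=\mathsf E[zZ]$ are continuous in $(s,c)$.

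For fixed $s$, the mean $\mathsf EZ$ increases strictly from $-\infty$ to $\infty$ with $c$. Its zero $c(s)$ is therefore continuous in $s$. At $s=1$ we have $D=\frac32z+c$, so $\mathsf EZ'>0$. At $s=0$ we have $D=-\frac32z+c$, so $\mathsf EZ'<0$. Hence we can fix $s\in(0,1)$ and $c$ with
$$\mathsf EZ=\mathsf EZ'=0.\tag{20}$$
The Hermite expansion of $Z$ then has no terms of degree $0$ or $1$, so
$$\mathsf EZ'^2\ge2\,\mathsf EZ^2.\tag{21}$$

Put $q=sX'-(1-s)Y'$. Almost everywhere $|q|<1$ and
$$X'=\frac{1+q}{1+b},\qquad Y'=\frac{1-q}{1-b},\qquad Z'=A(D)\big(q+\tfrac12b\big).$$
Lemma 5, (20) and (21) yield
$$\mathsf E\big[A(D)^2(X')^s(Y')^{1-s}\big]\le1+\mathsf EZ^2-\tfrac12\mathsf EZ'^2+\tfrac32b\,\mathsf EZ'\le1.\tag{22}$$

*Step 3: conclusion.* Put $S=sx+(1-s)y$ and $\sigma=s(1-s)\le\frac14$. Then $x=X(S)$, $y=Y(S)$, and
$$sx^2+(1-s)y^2=S^2+\sigma(x-y)^2,$$
$$sx-(1-s)y=\tfrac23\big(D(S)-c\big)+\tfrac23\sigma(x-y).$$
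The first identity and the chain rule give
$$sK(T)+(1-s)K(\tilde T)=\frac\sigma2\int(x-y)^2-\int\ln\big[\Phi'(S)\,S'\,X'(S)^s\,Y'(S)^{1-s}\big].$$
By (2),
$$\tfrac23\sqrt3\,w\,D(S)\le\tfrac23I(w)+\ln\big[A(D(S))^2\big],$$
$$\tfrac23\sqrt3\,\sigma w(x-y)\le\tfrac12\sigma(x-y)^2+\tfrac23\sigma w^2\le\tfrac12\sigma(x-y)^2+\tfrac13I(w).$$
Combining these estimates with the second identity and $\int w=0$, we obtain
$$sJ(w,T)+(1-s)J(-w,\tilde T)\ge-\int\ln\big[A(D(S))^2\,X'(S)^s\,Y'(S)^{1-s}\,\Phi'(S)\,S'\big].$$
By (17) and (22) the expression in brackets has integral at most one. Jensen's inequality shows that the right side is non-negative. □
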